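\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\prox{\mathsf{prox}}
\def\zer{\mathsf{zer}}
\def\Dsf{\mathsf{D}}\def\Gsf{\mathsf{G}}\def\Isf{\mathsf{I}}\def\Jsf{\mathsf{J}}
\def\Rsf{\mathsf{R}}\def\Ssf{\mathsf{S}}\def\Tsf{\mathsf{T}}
\def\eb{\bm{e}}\def\hb{\bm{h}}\def\pb{\bm{p}}\def\rb{\bm{r}}\def\sv{\bm{s}}
\def\ub{\bm{u}}\def\vb{\bm{v}}\def\wb{\bm{w}}
\def\xb{\bm{x}}\def\yb{\bm{y}}\def\zb{\bm{z}}

\begin{document}

\title{Incremental Plug-and-Play ADMM as a Proximal-Point Method:\\
A Short Proof of Its Convergence Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental plug-and-play ADMM (IPA) solves large inverse problems by combining a denoiser with one block of measurements per iteration. Sun, Wu, Xu, Wohlberg, and Kamilov bounded its average fixed-point residual by treating it as a randomly perturbed Douglas--Rachford iteration. This note gives a shorter proof by a different route. We observe that the denoised iterates follow the classical \emph{proximal-point method}, with bounded errors, for the monotone operator that defines the solutions. One expansion of a square and a telescoping sum then yield the bound. The proof uses the original assumptions, gives smaller constants, and applies to every order of the blocks.
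\end{abstract}

\section{Introduction}

Plug-and-play priors (PnP) regularize an inverse problem by calling a denoiser where a splitting algorithm would call a proximal operator~\cite{Venkat2013}. The usual host algorithm is the alternating direction method of multipliers (ADMM), whose data step involves all the measurements. Sun \emph{et al.}~\cite{Sun2021} introduced \emph{incremental PnP-ADMM (IPA)}, which involves only one block of them at a time. Their main theorem says that the mean squared fixed-point residual over $t$ iterations is $O(1/t)$, plus a term controlled by the penalty parameter. Its proof develops the Douglas--Rachford theory of the batch algorithm and then estimates how far IPA departs from it. We know of no simpler proof in the later literature.

In this note, we prove that theorem without comparing IPA to the batch algorithm. The solutions are defined as the zeros of an operator $\Tsf$, and we work with $\Tsf$ directly. The key choice is to take a subgradient of the full data-fidelity term at the \emph{output of the denoiser}, a point at which the algorithm never computes one. This produces an element of $\Tsf(\xb^k)$ that dominates the fixed-point residual and whose squared norm obeys a telescoping bound. The complete proof is in Appendix~\ref{App:Proof}. It relies only on the elementary facts about subgradients collected in Appendix~\ref{App:Background}.

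\section{Background}
\label{Sec:Background}

Let $g:\R^n\to\R$ be a convex data-fidelity term, $\Dsf:\R^n\to\R^n$ a denoiser, and $\gamma>0$ a penalty parameter. The strength of the denoiser is fixed and omitted from the notation. With $\|\cdot\|$ the Euclidean norm and $\Isf$ the identity, set
\[
\Gsf(\yb) := \prox_{\gamma g}(\yb)
:= \operatorname*{arg\,min}_{\xb\in\R^n}\Big\{\tfrac12\|\xb-\yb\|^2+\gamma g(\xb)\Big\}.
\]
Progress is measured by the \emph{fixed-point residual}
\begin{equation}
\label{Eq:S}
\Ssf(\vb) := \Dsf(\vb)-\Gsf\big(2\Dsf(\vb)-\vb\big).
\end{equation}

The established approach to PnP-ADMM rewrites it as the Douglas--Rachford iteration $\vb\mapsto\vb-\Ssf(\vb)$~\cite{Eckstein1992,Ryu2019}. Stochastic variants are then handled as inexact versions of this iteration. This is the route of~\cite{Sun2021}, and also that of Tang and Davies~\cite{Tang2020} for a related algorithm with a strongly convex data term. General estimates for inexact nonexpansive iterations appear in~\cite{Liang2016}. Applying them to IPA still requires the regularity of $\Isf-\Ssf$, a bound on the perturbation, and a bound on the Douglas--Rachford iterates.

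Our argument draws on the following earlier ideas. The inexact proximal-point method was analyzed by Rockafellar~\cite{Rockafellar1976}, and with bounded, nonsummable errors by Zaslavski~\cite{Zaslavski2011}. Our telescoping step is the standard estimate for that method, and the link between firm nonexpansiveness and monotonicity is due to Minty~\cite{Minty1962}. Closest in spirit is the work of Drusvyatskiy and Lewis~\cite{Drusvyatskiy2018}, who view the proximal-gradient method as an approximate proximal-point method. We bound $\Ssf$ by the device they use for the proximal-gradient residual (Theorem~3.5 of their arXiv version). Reading an incremental proximal step as a bounded subgradient step is familiar from Bertsekas~\cite{Bertsekas2011}, and is also done inside the proof of~\cite[Lemma~2]{Sun2021}.

Eckstein and Bertsekas~\cite{Eckstein1992} showed that Douglas--Rachford splitting is an exact proximal-point method, in the variable $\vb$, for an auxiliary splitting operator. The interpretation used here is a different one. It is inexact, it concerns the denoised variable $\xb$, and its operator is $\Tsf$ itself. Our contribution is to show that this cruder description already gives the theorem of~\cite{Sun2021}, with no loss in the constants.

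\section{Incremental PnP-ADMM}

Suppose that the measurements are split into $b\geq1$ blocks, so that $g=\frac1b\sum_{i=1}^b g_i$. Starting from arbitrary $\xb^0,\sv^0\in\R^n$, iteration $k\geq1$ of IPA selects $i_k\in\{1,\dots,b\}$ and computes
\begin{subequations}
\label{Eq:IPA}
\begin{align}
\zb^k &= \prox_{\gamma g_{i_k}}(\xb^{k-1}+\sv^{k-1}), \label{Eq:IPAz}\\
\xb^k &= \Dsf(\vb^k), \quad\text{where}\quad \vb^k := \zb^k-\sv^{k-1}, \label{Eq:IPAx}\\
\sv^k &= \sv^{k-1}+\xb^k-\zb^k.
\end{align}
\end{subequations}
The theorem of~\cite{Sun2021} is stated for independent, uniformly distributed indices. The \emph{minibatch} variant replaces the proximal operator in~\eqref{Eq:IPAz} by an average of several operators $\prox_{\gamma g_i}$.

\section{Theoretical Analysis}

We first describe the idea of the proof, and then state the assumptions and the result.

\subsection{Proximal-Point Interpretation}

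Following~\cite{Sun2021}, the solutions are the elements of $\zer(\Tsf):=\{\xb:\bm{0}\in\Tsf(\xb)\}$, where
\begin{equation}
\label{Eq:T}
\Tsf := \gamma\partial g+(\Dsf^{-1}-\Isf),
\quad\text{that is,}\quad
\Tsf(\xb)=\{\hb+\vb-\xb \;:\; \hb\in\gamma\partial g(\xb),\ \Dsf(\vb)=\xb\}.
\end{equation}
The proximal-point method for $\Tsf$ with errors $\eb^k$ is the recursion
\begin{equation}
\label{Eq:PPM}
\xb^k+\wb^k=\xb^{k-1}+\eb^k, \qquad \wb^k\in\Tsf(\xb^k).
\end{equation}
In IPA, the input $\vb^k$ of the denoiser equals $\xb^{k-1}$ minus a subgradient of $\gamma g_{i_k}$. Adding to it a subgradient of $\gamma g$ at $\xb^k$ gives an element of $\xb^k+\Tsf(\xb^k)$. Thus IPA has the form~\eqref{Eq:PPM}, with an error that is a difference of two subgradients.

\subsection{Convergence Analysis}

We work under the three assumptions of~\cite{Sun2021}.

\begin{assumption}
\label{As:Data}
The functions $g_1,\dots,g_b$ are convex and $L$-Lipschitz on $\R^n$.
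\end{assumption}
Here $L$ is the largest of the individual Lipschitz constants. The average $g$ is then also convex and $L$-Lipschitz.

\begin{assumption}
\label{As:Denoiser}
The operator $\Rsf:=\Isf-\Dsf$ is firmly nonexpansive, meaning that
\[
\langle\Rsf(\vb)-\Rsf(\vb'),\vb-\vb'\rangle\geq\|\Rsf(\vb)-\Rsf(\vb')\|^2,
\qquad \vb,\vb'\in\R^n.
\]
\end{assumption}
We use this inequality as it stands, and need none of its equivalent forms.

\begin{assumption}
\label{As:Bounded}
The set $\zer(\Tsf)$ is nonempty, and there is a constant $R<\infty$ with $\|\xb^k-\xb^*\|\leq R$ for all $k\geq0$ and all $\xb^*\in\zer(\Tsf)$.
\end{assumption}
The bound includes the initial point, as it does in~\cite{Sun2021}, where it is applied to $\xb^0$ in the case $k=1$ of Lemma~2. Our proof needs it for just one $\xb^*$.

\begin{theorem}
\label{Thm:Main}
Let Assumptions~\ref{As:Data}--\ref{As:Bounded} hold, and let $\gamma>0$ and $t\geq1$. However the indices $i_k$ are selected, the iterates~\eqref{Eq:IPA} obey
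\begin{equation}
\label{Eq:Pathwise}
\frac1t\sum_{k=1}^t\|\Ssf(\vb^k)\|^2\leq\frac{R^2}{t}+4\gamma LR+4\gamma^2L^2.
\end{equation}
In particular, for independent uniform indices,
\begin{equation}
\label{Eq:Original}
\E\left[\frac1t\sum_{k=1}^t\|\Ssf(\vb^k)\|^2\right]
\leq\frac{(R+2\gamma L)^2}{t}+\max\{\gamma,\gamma^2\}\,(4LR+12L^2).
\end{equation}
\end{theorem}

Inequality~\eqref{Eq:Original} is exactly~\cite[Theorem~1]{Sun2021}. For comparison with Appendix~\ref{App:Proof}, the original proof has the following steps:
\begin{enumerate}
\item rewriting IPA as a Douglas--Rachford iteration with random operators $\Ssf_{i_k}$;
\item proving that $\Ssf$ is firmly nonexpansive, through reflections and averaged operators;
\item establishing the correspondence between $\zer(\Ssf)$ and $\zer(\Tsf)$;
\item bounding $\Ssf_{i_k}-\Ssf$ (Lemma~1 there);
\item transferring Assumption~\ref{As:Bounded} from $\xb^k$ to $\vb^k$ (Lemma~2 there);
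\item expanding the perturbed iteration, taking conditional expectations, and telescoping.
\end{enumerate}
Our proof uses none of the statements 1)--5). It keeps the subgradient bound and the telescoping sum, and it needs two short observations: $\Tsf$ is monotone, and $\|\Ssf(\vb^k)\|\leq\|\wb^k\|$. The saving arises because the quantity that telescopes is $\|\xb^k-\xb^*\|^2$, the very one that Assumption~\ref{As:Bounded} controls.

The data step~\eqref{Eq:IPAz} enters the proof only through the fact that it moves its argument by at most $\gamma L$. Averaging preserves this property, so Theorem~\ref{Thm:Main} also holds for minibatch IPA. We do not claim this generality as new. The minibatch extension is noted in~\cite{Sun2021}, and the estimate behind Lemma~1 there also holds for each index separately. Since $\eb^k$ need not vanish when $b=1$, our argument does not replace the classical proof that batch PnP-ADMM converges exactly, which is reviewed in~\cite[Theorem~2]{Sun2021}.

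\section{An Analytical Example}

The following example is not needed for the proof. It shows that, over arbitrary selection rules, the term $4\gamma LR+4\gamma^2L^2$ in~\eqref{Eq:Pathwise} is optimal within a factor of eight.

Fix $\gamma,L,R>0$, and let $g_1,\dots,g_4$ be the linear functions $\pm Lx_1,\pm Lx_2$ on $\R^2$. Then $g=0$, $\Gsf=\Isf$, and $\Ssf=\Rsf$. Let $\Jsf$ be the rotation by a right angle, define $\theta>0$ by $\sqrt{1+\theta^2}=1+\gamma L/R$, and take $\Dsf=(\Isf+\theta\Jsf)^{-1}$. Assumption~\ref{As:Denoiser} holds with equality, because $\Rsf=\theta\Jsf\Dsf$ is linear and $\Rsf(\vb)\perp\Dsf(\vb)$. Moreover, $\Tsf=\theta\Jsf$ vanishes only at the origin, and
\[
\|\xb^k\|=\frac{R}{R+\gamma L}\,\big\|\xb^{k-1}-\gamma\nabla g_{i_k}\big\|.
\]
Start with $\|\xb^0\|=R$, and let $i_k$ minimize $g_i(\xb^{k-1})$. The vector $-\gamma\nabla g_{i_k}$ has length $\gamma L$, and its component along $\xb^{k-1}$ is at least $\gamma L/\sqrt2$. By induction, $R/\sqrt2\leq\|\xb^k\|\leq R$ for all $k$. Hence Assumption~\ref{As:Bounded} holds, while
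\[
\|\Ssf(\vb^k)\|^2=\theta^2\|\xb^k\|^2\geq\tfrac12\theta^2R^2=\gamma LR+\tfrac12\gamma^2L^2,
\qquad k\geq1.
\]
The example makes no claim about optimality under independent sampling.

\section{Conclusion}

IPA is a proximal-point method for the operator that defines its solutions, with errors of norm at most $2\gamma L$. This description gives the convergence guarantee of~\cite{Sun2021} in a few lines and with smaller constants. Neither the Douglas--Rachford theory of the batch algorithm nor the randomness of the blocks is needed.

\appendices

\section{Convergence Analysis of IPA}
\label{App:Proof}

The labels (a)--(d) refer to the standard facts in Proposition~\ref{Prop:Facts} of Appendix~\ref{App:Background}.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
For $k\geq1$, use (a) to pick $\hb^k\in\gamma\partial g(\xb^k)$, and set
\[
\wb^k:=\hb^k+\vb^k-\xb^k=\hb^k+\Rsf(\vb^k)\in\Tsf(\xb^k).
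\]

\emph{The vector $\wb^k$ dominates the residual.} By (c), $\xb^k=\Gsf(\xb^k+\hb^k)$. Therefore (d) gives
\begin{equation}
\label{Eq:Dominate}
\|\Ssf(\vb^k)\|=\|\Gsf(\xb^k+\hb^k)-\Gsf(2\xb^k-\vb^k)\|\leq\|\wb^k\|.
\end{equation}

\emph{Each iteration is an inexact proximal-point step.} By~\eqref{Eq:IPAz} and (c), the vector $\ub^k:=\xb^{k-1}+\sv^{k-1}-\zb^k=\xb^{k-1}-\vb^k$ lies in $\gamma\partial g_{i_k}(\zb^k)$. Hence, using (a),
\begin{equation}
\label{Eq:Step}
\xb^k+\wb^k=\xb^{k-1}+(\hb^k-\ub^k),
\qquad \|\hb^k-\ub^k\|\leq2\gamma L.
\end{equation}

\emph{Monotonicity makes the steps telescope.} Fix $\xb^*\in\zer(\Tsf)$. By~\eqref{Eq:T}, $\bm{0}=\hb^*+\Rsf(\vb^*)$ for some $\hb^*\in\gamma\partial g(\xb^*)$ and some $\vb^*$ with $\Dsf(\vb^*)=\xb^*$. Writing $\rb:=\Rsf(\vb^k)-\Rsf(\vb^*)$, we have
\begin{equation}
\label{Eq:Monotone}
\langle\wb^k,\xb^k-\xb^*\rangle
=\langle\hb^k-\hb^*,\xb^k-\xb^*\rangle+\langle\rb,\vb^k-\vb^*-\rb\rangle\geq0,
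\end{equation}
by (b) for the first term and Assumption~\ref{As:Denoiser} for the second. Let $d_k:=\|\xb^k-\xb^*\|$. Applying~\eqref{Eq:Monotone}, \eqref{Eq:Step}, and Assumption~\ref{As:Bounded} in turn,
\begin{equation}
\label{Eq:Telescope}
\|\wb^k\|^2+d_k^2
\;\leq\;\|\xb^k+\wb^k-\xb^*\|^2
\;\leq\;(d_{k-1}+2\gamma L)^2
\;\leq\; d_{k-1}^2+4\gamma LR+4\gamma^2L^2.
\end{equation}
Sum over $k=1,\dots,t$, divide by $t$, and use~\eqref{Eq:Dominate} and $d_0\leq R$ to obtain~\eqref{Eq:Pathwise}. This bound holds for every realization of the indices, and its right side is termwise at most that of~\eqref{Eq:Original}. Thus~\eqref{Eq:Original} follows.
\end{proof}

\section{Background Material}
\label{App:Background}

Recall that $\pb\in\partial f(\xb)$ means $f(\yb)\geq f(\xb)+\langle\pb,\yb-\xb\rangle$ for all $\yb$. The following textbook facts are included for completeness.

\begin{proposition}
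\label{Prop:Facts}
Let $f:\R^n\to\R$ be convex and $L$-Lipschitz, and let $\gamma>0$.
\begin{itemize}
\item[(a)] Each set $\partial f(\xb)$ is nonempty, and its elements have norm at most $L$.
\item[(b)] If $\pb\in\partial f(\xb)$ and $\pb'\in\partial f(\xb')$, then $\langle\pb-\pb',\xb-\xb'\rangle\geq0$.
\item[(c)] $\xb=\prox_{\gamma f}(\yb)$ if and only if $\yb-\xb\in\gamma\partial f(\xb)$.
\item[(d)] $\|\prox_{\gamma f}(\yb)-\prox_{\gamma f}(\yb')\|\leq\|\yb-\yb'\|$ for all $\yb,\yb'$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) A finite convex function has a subgradient at every point~\cite[Theorem~23.4]{Rockafellar1970}. Any $\pb\in\partial f(\xb)$ satisfies $\|\pb\|^2\leq f(\xb+\pb)-f(\xb)\leq L\|\pb\|$.
(b) Add the two subgradient inequalities.
(c) This is the optimality condition of the convex problem defining $\prox_{\gamma f}$.
(d) Call the two proximal points $\xb$ and $\xb'$. By (b) and (c), $\|\xb-\xb'\|^2\leq\langle\yb-\yb',\xb-\xb'\rangle\leq\|\yb-\yb'\|\,\|\xb-\xb'\|$.
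\end{proof}

\end{document}
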